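# Samples that wide threshold MLP find hard to shatter lie on few curves of low crossing number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multilayer perceptrons with $n$ inputs, $H\ge4\log_2(2n)$ threshold units in the first hidden layer and unrestricted further layers, under any input distribution which gives no mass to hyperplanes. Kowalczyk and Ferrá showed that such networks generalise from $O(nH)$ examples if the inputs stay close to a polynomial curve. We prove a converse. The worst case generalisation gap is bounded from both sides in terms of the number of polygonal paths needed to cover the sample, when every hyperplane may cross only a prescribed number of edges. The constants do not depend on the dimension. In the thermodynamic limit, $O(nH)$ examples suffice at all constant multiples of the width if and only if the samples can be covered by relatively few paths which every hyperplane crosses $O(n)$ times in total. For a fixed distribution the same invariant gives the exponent of $H$ in the sample complexity of the best learning algorithm.

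## 1 Introduction

The counting function of a multilayer perceptron (MLP) depends strongly on the input sample. With $H$ threshold units in the first hidden layer and $w_1=nH$ connections to it, the VC-dimension can be of order $w_1\log H$ [13]. If the further layers are unrestricted, it is of order $H^n$ for fixed $n$ (cf. [1]). There are nevertheless "hard to shatter" samples on which the capacity is only of order $w_1$ [11]. Kowalczyk and Ferrá [12] turned them into continuous distributions whose worst case learning curves scale with $w_1$. Their inputs lie near a curve which meets each hyperplane at most $n$ times. Along that curve the whole network is a piecewise constant function with at most $w_1$ jumps.

Is this one mechanism among many, or must such a curve be present whenever the network generalises? We show that it must, provided that the curve may be broken into pieces, $H\ge4\log_2(2n)$, and the further layers are unrestricted, as they are in [12]. Theorem 1 constructs the curve from any hard to shatter sample in general position. Theorem 2 and Corollary 3 convert this into a characterisation of the continuous distributions on which these networks generalise. Section 3 also treats consistent learning and arbitrary learning algorithms.

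Later estimates of the capacity of threshold networks concern the Boolean cube and its subsets [3], or samples with a prescribed minimal separation [16, 17]. The closest work is geometric. Welzl [19] and Chazelle and Welzl [7] derived spanning paths of low crossing number from bounds on the number of cells in an arrangement. Har-Peled [9] gave a version for individual point sets by linear programming. We follow their scheme: find close pairs, assemble matchings, and pass to a forest and then to paths.

Those arguments do not reach the scale $w_1$. Reweighting and randomised rounding add to the crossing number the logarithm of the number of halfspace dichotomies, about $n\log(m/n)$ for $m$ points. Multiplied by $H$, this is the very term $w_1\log H$ that is in question. The usual packing argument loses a further factor $n$ or $\log m$. We remove the first loss by spectral rounding, using the barrier method of Batson, Spielman and Srivastava [4]. Repeated ham sandwich cuts reduce the second to $O(\log(2+m/w_1))$, which is a constant in the thermodynamic limit.

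## 2 Overview of the formalism

A *halfspace* is a set $\{x\in\mathbf R^n;\ a_0+a\cdot x\ge0\}$. It *cuts* a pair of points if it contains exactly one of them. A list of $H$ halfspaces assigns to each point a code in $\{0,1\}^H$, and the points with a given code form a *cell*.

The hypothesis space $MLP_H$ consists of all binary functions which are constant on the cells of some list of $H$ halfspaces. This is the class $MLP^n(w_1)$ of [12].

A probability distribution $\mu$ on $\mathbf R^n$ is called *continuous* if every hyperplane has measure zero. No density is required. Samples from $\mu$ are then almost surely in *general position*: any $n+1$ or fewer of their points are affinely independent.

Fix a measurable target $t:\mathbf R^n\to\{0,1\}$. Let $\epsilon_h=\mu\{h\ne t\}$, and let $\epsilon_{h,\vec x}$ be the fraction of errors of $h$ on the sample $\vec x=(x_1,\dots,x_m)$. As in [12], put

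$$\epsilon_\lambda^{\max}(\vec x)=\sup\{\epsilon_h;\ h\in MLP_H,\ \epsilon_{h,\vec x}\le\lambda\},$$

with expectation $\epsilon_\lambda^{wc}(m)$, the worst case learning curve. All thresholds $\lambda$ are handled together by the *generalisation gap*

$$\gamma_H(m)=\mathbf E\sup_\lambda\big(\epsilon^{\max}_\lambda(\vec x)-\lambda\big)=\mathbf E\sup_{h\in MLP_H}(\epsilon_h-\epsilon_{h,\vec x}).$$

In particular $\epsilon^{wc}_\lambda(m)\le\lambda+\gamma_H(m)$.

### 2.1 Thermodynamic limit

We consider continuous distributions $\mu_N$ on $\mathbf R^{n_N}$, targets $t_N$ and widths $H_N\ge4\log_2(2n_N)$, for $N=1,2,\dots$. The scaling is $\tau_N=n_NH_N\to\infty$. The dimensions $n_N$ may be bounded or not, which is why constants independent of $n$ are needed.

### 2.2 Crossing number formalism

Let $S\subset\mathbf R^n$ have $m$ points. A *path system* is a partition of $S$ into ordered lists, called paths. Its *edges* are the pairs of consecutive points in a list. Its *crossing number* is the largest total number of edges cut by one halfspace. We use three quantities:

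- $p(S,\kappa)$ is the least number of paths in a system of crossing number at most $\kappa$;
- $Q(S,H)$ is the largest number of cells meeting $S$, over all lists of $H$ halfspaces;
- $d(S,H)$ is the size of the largest subset of $S$ shattered by $MLP_H$.

For instance, points on a polynomial curve of degree at most $n$ have $p(S,n)=1$. Put

$$L=\ln\Big(2+\frac{32m}{nH}\Big),\qquad \ell=\min\{4n,L\}.$$

**Theorem 1** *Let $S$ be in general position and $H\ge4\log_2(2n)$. Then for every $\kappa\ge0$*

$$\frac14\,p\Big(S,\frac{320\,\ell m}{H}\Big)\ \le\ Q(S,H)\ \le\ d(S,H)\ \le\ p(S,\kappa)+H\kappa. \tag{1}$$

The last inequality is the mechanism of [12], and the first is its converse. The proof rests on three claims. In the first two we keep the assumptions of the theorem and write $\alpha=m/(nH)$, $Q=Q(S,H)$ and $\rho=2\ell/H$.

**Claim 1.** *There is a list of at most $H/2$ halfspaces, each of whose cells contains fewer than $1+16\alpha$ points of $S$.*

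**Claim 2.** *Let $T\subset S$ with $|T|>2Q$, and let $\Lambda$ be a finitely supported probability distribution on halfspaces. Then some pair of distinct points of $T$ is cut with $\Lambda$-probability at most $\rho$.*

**Claim 3.** *Let the pairs of points of a finite set $T$ carry weights $w_e\ge0$. Suppose that the total weight is a positive integer $k\ge|T|/4$ and that the weight at each point is at most $1$. Then there is a matching $M$ of $\lceil k/4\rceil$ pairs such that, for every $A\subset T$,*

$$\#\{e\in M;\ A\text{ cuts }e\}\le20\sum_{e:\ A\text{ cuts }e}w_e. \tag{2}$$

**Proof of Claim 1.** By the ham sandwich theorem [15, §3.1], for any $n$ or fewer finite sets in $\mathbf R^n$ there is a hyperplane which leaves at most half of each set in each open side. Apply this to disjoint subsets of $S$. The points on the hyperplane are affinely independent, so a small perturbation sends each of them to a prescribed side. Hence one halfspace splits each subset into two parts whose sizes differ by at most one.

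Let $J$ be the largest integer with $2^J\le nH/8$, or $J=0$ if $nH<8$. In both cases $2^J>nH/16$. Start with the single group $S$, and in round $j=0,\dots,J-1$ bisect all $2^j$ groups, using $\lceil2^j/n\rceil$ halfspaces.

The rounds with $2^j\le n$ use at most $\log_2(2n)\le H/4$ halfspaces in total. The other rounds, if there are any, use at most $\sum_{j<J}2^{j+1}/n\le H/4$. The final groups have at most $\lceil m/2^J\rceil<1+16\alpha$ points, and points of different groups have different codes. $\square$

**Proof of Claim 2.** Suppose that every pair is cut with probability greater than $\rho$. We find $H$ halfspaces with at least $|T|/2>Q$ cells meeting $T$, which is a contradiction.

Let $\ell=L$. Take the halfspaces of Claim 1 and $\lceil H/2\rceil$ independent draws from $\Lambda$. A given point of $T$ shares its cell with another point of $T$ with probability at most

$$(1+16\alpha)e^{-\rho H/2}=\frac{1+16\alpha}{2+32\alpha}=\frac12. \tag{3}$$

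So for some draw at least half of the points of $T$ are separated from all the others.

Let $\ell=4n$. We use Haussler's packing lemma [10] in the form established in the proof in [14, §5.3]: if a finite family of sets has VC-dimension at most $n$ and all pairwise symmetric differences have probability at least $\rho$, then the expected number of its traces on $H\ge8n/\rho$ independent draws is at least half of its cardinality.

Identify each point of $T$ with the set of halfspaces containing it. This family has VC-dimension at most $n$, because $n+1$ halfspaces in $\mathbf R^n$ never produce all $2^{n+1}$ codes. Its traces are the codes, and $H=8n/\rho$. $\square$

**Proof of Claim 3.** This is the upper barrier argument of [4]. Its use for finding thin forests of linear size is known and is usually credited to Goemans; see [2] for background.

For $e=\{x,y\}$ let $b_e=\mathbf 1_x-\mathbf 1_y\in\mathbf R^T$, and let $G=\sum_ew_eb_eb_e^\top$. Work in the range of $G$, and for $w_e>0$ put $v_e=G^{-1/2}b_e$. Then $\sum_ew_ev_ev_e^\top=I$.

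We add pairs to $M$ one at a time. With $B=\sum_{e\in M}v_ev_e^\top$ and $u=16+4|M|/k$, we maintain

$$B\prec uI,\qquad \Phi:=\operatorname{tr}(uI-B)^{-1}\le k/4 .$$

For $M=\emptyset$ this holds since $|T|/16\le k/4$.

Suppose $|M|<k/4$. Put $u'=u+4/k$, $R=(u'I-B)^{-1}$ and $\Delta=\Phi-\operatorname{tr}R$. Comparing eigenvalues gives $\Delta\ge(4/k)\operatorname{tr}R^2>0$. Hence the numbers

$$U_e=v_e^\top Rv_e+v_e^\top R^2v_e/\Delta$$

satisfy

$$\sum_ew_eU_e=\operatorname{tr}R+\operatorname{tr}R^2/\Delta\le k/2 .$$

The pairs disjoint from $M$ have total weight at least $k-2|M|>k/2$. So one of them has $w_e>0$ and $U_e<1$, and we add it to $M$. As $v_e^\top Rv_e<1$, we have $B+v_ev_e^\top\prec u'I$. By the Sherman–Morrison formula the new value of $\Phi$ is

$$\operatorname{tr}R+\frac{v_e^\top R^2v_e}{1-v_e^\top Rv_e}\le\operatorname{tr}R+\Delta=\Phi .$$

We stop at $|M|=\lceil k/4\rceil\le k$, when $u\le20$. Thus $\sum_{e\in M}b_eb_e^\top\preceq20G$. Evaluating both quadratic forms at the indicator vector of $A$ gives (2). $\square$

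**Proof of Theorem 1.** Points in different cells can be labelled freely, so $Q\le d$.

Next, concatenate $p$ paths of total crossing number at most $\kappa$. Along the resulting list a function in $MLP_H$ changes value at most $p-1+H\kappa$ times. The alternating labelling of $d$ points needs $d-1$ changes. This gives the last inequality.

For the first inequality we grow a forest on $S$, together with a set $T$ containing one point of each component. Initially there are no edges and $T=S$.

Suppose $|T|\ge4Q$, and put $k=\lceil|T|/4\rceil$. For any $\Lambda$, Claim 2 lets us pick $k$ disjoint pairs of $T$ in succession, each cut with probability at most $\rho$. Indeed, before every pick more than $|T|/2\ge2Q$ points remain.

Apply the minimax theorem to the finite game in which one player chooses a matching of $k$ pairs, the other chooses a halfspace dichotomy of $T$, and the payoff is the number of pairs cut. It yields a random matching of $k$ pairs, of which every halfspace cuts at most $\rho k$ on average. Let $w_e$ be the probability that this matching contains $e$. Claim 3 gives a matching $M$ of which every halfspace cuts at most $20\rho k\le80\rho|M|$ pairs.

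Add $M$ to the forest, delete one endpoint of each of its pairs from $T$, and repeat. We end with fewer than $4Q$ components. The forest has fewer than $m$ edges, so every halfspace cuts at most $80\rho m$ of them.

Finally, walk around each tree, traversing every edge twice, and list its points in the order of first visit. If a halfspace cuts two consecutive points of this list, it cuts an edge traversed between their first visits. The resulting path system therefore has crossing number at most $160\rho m=320\ell m/H$. $\square$

## 3 Main results: applications of the formalism

Define the *crossing profile* of $\mu$ as

$$P_m(\kappa)=\frac1m\,\mathbf E\,p(\vec x,\kappa).$$

It is non-increasing in $\kappa$ and depends only on the input distribution.

### 3.1 Two sided bounds on generalisation

**Theorem 2** *There is an absolute constant $C$ with the following property. For every continuous $\mu$, every target, and all $m\ge1$, $H\ge4\log_2(2n)$ and $\eta>0$,*

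$$\frac1{32}\,P_m\Big(\frac{320\,\ell m}{H}\Big)\ \le\ \gamma_H(m)\ \le\ C\sqrt{P_m\Big(\frac{\eta m}{H}\Big)+\eta}\ . \tag{4}$$

**Corollary 3** *For a sequence of learning systems as in Section 2.1 the following are equivalent.*

*(i) For every $\epsilon>0$ there is $\alpha$ such that, for all integers $c\ge1$ and $b\ge\alpha c$,*

$$\limsup_{N\to\infty}\gamma_{cH_N}(b\tau_N)\le\epsilon .$$

*(ii) For every $\epsilon>0$ there is $K$ such that, for all integers $b\ge K$,*

$$\limsup_{N\to\infty}P_{b\tau_N}(Kn_N)\le\epsilon .$$

Condition (i) says that a bounded number of examples per first layer connection suffices, uniformly over constant multiples of the width. Condition (ii) says that the sample lies on long paths which every hyperplane crosses $O(n)$ times in total. The polynomial curves of [12] satisfy (ii) with $K=1$ and a single path. Since (ii) does not involve the targets, (i) holds for all sequences of targets once it holds for one.

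**Proof of Theorem 2.** Let $v_i(h)=|h(x_i)-t(x_i)|$ be the error pattern of $h$, and let $\sigma_i$ be independent uniform signs. We use the standard symmetrisation inequalities

$$\mathbf E\sup_h\sum_i(\epsilon_h-v_i)\le2\,\mathbf E\sup_h\sum_i\sigma_iv_i,$$

$$\mathbf E\sup_h\Big|\sum_i\sigma_i(v_i-\epsilon_h)\Big|\le2\,\mathbf E\sup_h\Big|\sum_i(v_i-\epsilon_h)\Big| .$$

We also use the chaining bound $\mathbf E\max_{v\in V}\sum_i\sigma_iv_i\le C'\sqrt{dm}$ for a set $V\subset\{0,1\}^m$ of VC-dimension $d$, where $C'$ is absolute [6].

The error patterns on $\vec x$ have VC-dimension $d(\vec x,H)$. Hence $\gamma_H(m)\le2C'\,\mathbf E\sqrt{d(\vec x,H)/m}$. The upper bound follows from (1) and Jensen's inequality.

For the lower bound write $\gamma=\gamma_H(m)$. The class is closed under $h\mapsto1-h$, so

$$\mathbf E\sup_h\Big|\sum_i(v_i-\epsilon_h)\Big|=m\gamma .$$

Given $\vec x$, fix halfspaces with $Q(\vec x,H)$ occupied cells. Choose the label of each cell so as to maximise $\sum_i\sigma_i(v_i-\frac12)$. Each occupied cell contributes half the absolute value of a non-empty sum of independent signs, which has expectation at least $\frac12$. Since $|\epsilon_h-\frac12|\le\frac12$,

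$$\tfrac12\,\mathbf EQ(\vec x,H)\le\mathbf E\sup_h\sum_i\sigma_i(v_i-\tfrac12)\le2m\gamma+\tfrac12\sqrt m .$$

Sliding a halfspace across $\mathbf R^n$ changes its error continuously from $\mu\{t=1\}$ to $\mu\{t=0\}$, so some $h$ has $\epsilon_h=\frac12$. Therefore

$$\gamma\ge\frac{\mathbf E|\sum_i\sigma_i|}{2m}\ge\frac1{4\sqrt m}.$$

It follows that $\mathbf EQ(\vec x,H)\le8m\gamma$, and (1) completes the proof. $\square$

**Proof of Corollary 3.** Assume (ii), with $K$ chosen for a given $\epsilon\le1$, and let $b\ge Kc/\epsilon$. The upper bound in (4), with width $cH_N$ and $\eta=Kc/b$, gives $\limsup_N\gamma_{cH_N}(b\tau_N)\le C\sqrt{2\epsilon}$. This proves (i).

Assume (i), with $\alpha\ge1$ chosen for a given $\epsilon$. Put $K=640\alpha\ln(2+64\alpha)$. For $b\ge K$ take $c=\lfloor b/\alpha\rfloor$, so that $\alpha\le b/c\le2\alpha$. At width $cH_N$ and $m=b\tau_N$, the argument of $P_m$ on the left of (4) is at most $Kn_N$. Hence $\limsup_NP_{b\tau_N}(Kn_N)\le32\epsilon$. $\square$

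### 3.2 Consistent learning

For $\lambda=0$ the relevant edges join a new input to the training sample. A *neighbour rule* for $\vec x$ is a measurable map from $x\in\mathbf R^n$ to a probability vector $(q_0(x),\dots,q_m(x))$. It copies the label of $x_i$ with probability $q_i(x)$ and abstains with probability $q_0(x)$. Its error on a halfspace $A$ is

$$e(q,A)=\int\sum_{i\ge1}q_i(x)\,\mathbf 1\{A\text{ cuts }x,x_i\}\,d\mu(x).$$

Let $r(\vec x,\rho)$ be the infimum of $\int q_0\,d\mu$ over the rules with $e(q,A)\le\rho$ for every halfspace $A$.

**Theorem 4** *Let $\vec x$ be in general position and $H\ge4\log_2(2n)$. For a constant target and every $\eta>0$,*

$$\tfrac12\,r(\vec x,2L/H)\ \le\ \epsilon_0^{\max}(\vec x)\ \le\ r(\vec x,\eta/H)+2\eta .$$

*The upper bound holds for every target in $MLP_H$.*

Thus, up to the factor $L$, all consistent networks generalise precisely when some neighbour rule, abstaining rarely, learns every single halfspace with error of order $1/H$.

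**Proof.** Let $h$ be consistent and $h(x)\ne t(x)$. Then every pair $x,x_i$ is cut by one of the $2H$ halfspaces defining $h$ and $t$. Multiplying by $q_i(x)$, summing and integrating gives the upper bound.

For the lower bound put $\epsilon=\epsilon_0^{\max}(\vec x)$ and $\rho=2L/H$. For any $H$ halfspaces, the cells without training points have total measure at most $\epsilon$, because a consistent hypothesis can err on all of them.

Given a finitely supported $\Lambda$, let $F$ be the set of $x$ for which every pair $x,x_i$ is cut with probability greater than $\rho$. Draw halfspaces as in (3). Each $x\in F$ then lies in a cell without training points with probability at least $\frac12$. Hence $\mu(F)\le2\epsilon$. Consider the rule which abstains on $F$ and elsewhere copies the first $x_i$ cut from $x$ with probability at most $\rho$. It satisfies $\int e(q,A)\,d\Lambda(A)\le\rho$.

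The rules with $\int q_0\,d\mu\le2\epsilon$ form a convex, weak-star compact subset of $L^\infty(\mu)^{m+1}$, on which each $e(\cdot,A)$ is linear and continuous. By the minimax theorem, for any finite family of halfspaces one of these rules has $e(q,A)\le\rho$ throughout the family. By compactness one rule does so for all halfspaces. $\square$

### 3.3 Link to arbitrary learning algorithms

Above the scale $w_1\log m$ the crossing profile limits every algorithm. Let $\epsilon^*_H(k)$ be the minimax expected error for targets in $MLP_H$, given $k$ examples and full knowledge of $\mu$.

**Claim 4.** *For continuous $\mu$, $H\ge4\log_2(2n)$ and all $k,m\ge1$,*

$$\epsilon^*_H(k)\ \ge\ \frac1{16}P_m\Big(\frac{320\,\ell m}{H}\Big)-\frac{k+nH\ln(em)}{2m}.$$

Define the *crossing dimension* of a continuous $\mu$ by

$$D=\frac1{1-\theta},\qquad\theta=\inf\{s\ge0;\ P_m(m^s)\to0\text{ as }m\to\infty\}.$$

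**Corollary 5** *Fix a continuous $\mu$ on $\mathbf R^n$. Then $1\le D\le n$. If $a>D$, then $\gamma_H(\lfloor H^a\rfloor)\to0$ as $H\to\infty$, uniformly in the target. If $0<a<D$, then $\limsup_{H\to\infty}\epsilon^*_H(\lfloor H^a\rfloor)>0$.*

**Proof of Claim 4.** The right side is negative for $m\le n$, so let $m>n$. Let $Q^*$ be the supremum, over fixed lists of $H$ halfspaces, of the expected number of cells occupied by $m$ random points.

Consider a halfspace dichotomy of $\vec x$. The affine functions which weakly agree with it form a pointed polyhedral cone of full dimension. An extreme ray of this cone vanishes at exactly $n$ sample points. So, apart from these points, the dichotomy is induced by the hyperplane through them.

There are at most $m^{nH}$ ways to choose the indices defining $H$ such hyperplanes. For each choice let $Y$ be the number of cells occupied by the remaining points. Then $Q(\vec x,H)\le nH+\max Y$.

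Given the defining points, the occupancy indicators of the cells are negatively associated [8], so $\mathbf Ee^Y\le e^{(e-1)Q^*}$. Using $\mathbf E\max Y\le\ln\sum\mathbf Ee^Y$ we obtain

$$\mathbf EQ(\vec x,H)\le nH\ln(em)+2Q^*. \tag{5}$$

For a fixed list of halfspaces let $u_j$ be the expected measure of the cells missed by $j$ examples. This is non-increasing in $j$, so the expected number of cells occupied by $m$ points is $\sum_{j=0}^{m-1}u_j\le k+mu_k$. If the target labels the cells by fair coins, every algorithm with $k$ examples has expected error at least $u_k/2$. Thus $\epsilon^*_H(k)\ge(Q^*-k)/(2m)$. Now apply (5) and (1). $\square$

**Proof of Corollary 5.** Here $\ell\le4n$ is bounded, and Sauer's lemma gives $Q(S,H)\le(H+1)^n$. Taking $H=\lceil m^s\rceil$ in (1), for any $0<s<1/n$, shows that $\theta\le1-1/n$.

If $a>D$, choose $\theta<s<1-1/a$. Use (4) with $m=\lfloor H^a\rfloor$ and $\eta=Hm^{s-1}\to0$.

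If $a<D$ and $D>1$, choose $\max(a,1)<b<D$ and $1-1/b<s<\theta$. Along a subsequence of $m$, $P_m(m^s)$ is bounded away from zero. Put $H=\lceil m^{1/b}\rceil$. Then $320\ell m/H\le m^s$ eventually, while $H^a+nH\ln(em)=o(m)$. Claim 4 applies.

If $a<D=1$, label at random the $H+1$ slabs of equal measure formed by $H$ parallel hyperplanes. Almost all of them are missed by $H^a$ examples. $\square$

Two examples show how $D$ relates to the usual notion of dimension.

First, let a continuous $\mu$ be the image of a density on $\mathbf R^k$ under a polynomial map of generic rank $k$. A list of $H$ polynomials of bounded degree in $k$ variables has $O(H^k)$ sign patterns [18], so (1) gives $D\le k$. Some $k$ input coordinates have a joint density, and a randomly labelled grid in these coordinates cannot be learnt from $o(H^k)$ examples. Hence $D=k$. The case of [12] is $k=1$.

Second, let $\mu$ be any product of $n$ atomless distributions on the line. Cutting at quantiles gives at least $(H/n)^n$ cells of equal measure, so $D=n$. This holds even for products of Cantor measures whose support has Hausdorff dimension zero. Low intrinsic dimension of the data therefore does not by itself help these networks to generalise.

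### 3.4 Role of the assumptions

*The factor $\ell$ cannot be dropped from Theorem 1.* For large $n$, the Gilbert–Varshamov bound gives $m=2^{\lfloor n/10\rfloor}$ points of $\{-1,1\}^n$ at pairwise Hamming distance at least $n/4$. Perturb them into general position and take $H=\log_2m-4$. Counting dichotomies gives $d(S,H)\le2^H+O(nH\log m)\le m/8$. Every pair is cut by at least a quarter of the coordinate halfspaces. So every system of at most $m/2$ paths has crossing number at least $m/8$, which is of order $\ell m/H$.

*Some condition relating $H$ to $n$ is needed.* Let $\mu$ be standard Gaussian, fix a large $H$, put $m=nH^2$ and let $n\to\infty$. There are at most $2^{2^H}(eH^2)^{(n+1)H}$ dichotomies, so $\limsup_n\gamma_H(m)=O(\sqrt{\ln H/H})$. With high probability all sample points are nearly orthogonal, and a random halfspace through the origin cuts each pair with probability at least $1/3$. Then $p(\vec x,\kappa)\ge m-3\kappa$, so the lower bound in (4) fails. We do not know whether Corollary 3 remains true for such narrow networks.

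*The further layers need not be huge.* The lower bound in (4) only has to label at most $m$ codes freely. Some $\lceil2\log_2m\rceil$ parities of the code bits distinguish these codes, as a random choice shows. Each parity costs $O(H)$ weights, and $m$ further threshold units recognise the resulting words. So one architecture with $O((m+H)\log m)$ weights above the first layer suffices. By contrast, a threshold network with $W$ weights in all generalises on every distribution once $m\gg W\log W$ [5]. For networks with a single hidden layer our upper bounds apply, but the converse is not claimed.
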